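# Duffin–Schaeffer inequalities for arbitrary oscillating polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a polynomial of degree $n$ with $n$ distinct zeros in $(-1,1)$. Let $f$ be a polynomial of degree at most $n$ with $|f|\le|Q|$ at $\pm1$ and at the critical points of $Q$. When $Q$ is the Chebyshev polynomial, Duffin and Schaeffer proved that $\|f^{(k)}\|\le\|Q^{(k)}\|$ in $C[-1,1]$ for $k\ge1$. We show that for every such $Q$ this holds up to the factor $\frac2\pi\log\frac{n+1}{k+1}+O(1)$. Apart from the bounded term, this factor is best possible, uniformly in $0\le k\le n$. The proof rests on a pointwise formula for the largest possible value of $|f^{(k)}(x)|$. We also determine when the snake polynomial conjecture holds for all positive continuous majorants: for degree $n$ and derivative of order $k\ge1$, this is so if and only if $n\le2k+1$.

**Keywords:** Markov inequality, Duffin–Schaeffer inequality, curved majorant, snake polynomial, Lebesgue function.

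**2020 Mathematics Subject Classification:** 41A17, 41A05.

## 1. Introduction

We write $\pi_n$ for the real polynomials of degree at most $n$, $\|\cdot\|$ for the maximum norm on $[-1,1]$, and $T_n$ for the Chebyshev polynomial of the first kind. A polynomial $Q$ of degree $n\ge1$ is *oscillating* if it has $n$ distinct zeros in $(-1,1)$. For such $Q$, the notation $f\ll Q$ means that $f\in\pi_n$ and
$$|f|\le|Q|\quad\text{at the } n+1 \text{ zeros of }(x^2-1)Q'(x).$$

Duffin and Schaeffer strengthened the inequality of V. Markov [3] as follows.

**Theorem 1.1** ([2]). *If $f\ll T_n$, then $\|f^{(k)}\|\le\|T_n^{(k)}\|$ for $k=1,\dots,n$.*

Following Nikolov [4], one speaks of a *DS-inequality* whenever $|f|\le|Q|$ on a set of $n+1$ points forces $\|f^{(k)}\|\le\|Q^{(k)}\|$. Such inequalities are known for several families:

- ultraspherical and Jacobi polynomials in certain ranges of the parameters [1, 4, 6];
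- $T_n$ with any nodes separated by its zeros [5];
- oscillating polynomials with a non-negative Chebyshev expansion [7, 8].

For a general $Q$ there is a pointwise bound of Shadrin.

**Theorem 1.2** ([11]). *If $Q$ is oscillating of degree $n$, $f\ll Q$ and $1\le k\le n$, then on $[-1,1]$*
$$|f^{(k)}(x)|\le\max\Big\{|Q^{(k)}(x)|,\ \Big|\frac{x^2-1}{k}Q^{(k+1)}(x)+xQ^{(k)}(x)\Big|\Big\}.$$

The question of how much of Theorem 1.1 survives for an arbitrary oscillating $Q$ goes back to [11]; see also [1]. To make it quantitative, let $\Lambda_{n,k}$ be the least constant such that
$$\|f^{(k)}\|\le\Lambda_{n,k}\|Q^{(k)}\|\quad\text{for all oscillating $Q$ of degree $n$ and all } f\ll Q .$$
Theorem 1.2 and Bernstein's inequality give $\Lambda_{n,k}\le n/k$, and we know of no earlier general bound of smaller order. A logarithmic loss was found in related problems for the majorants $(1-x^2)^{m/2}$, by Rahman and Schmeisser [9] and by Nikolov and Shadrin [8, Theorem 2.3].

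Our main result determines $\Lambda_{n,k}$ up to an additive constant.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0\le k\le n$,*
$$\Big|\Lambda_{n,k}-\frac2\pi\log\frac{n+1}{k+1}\Big|\le C .$$

Nothing is assumed about the spacing of the zeros of $Q$ or the sizes of its local extrema.

Our second result concerns arbitrary nodes and the constant $1$. Let $\mu$ be a positive continuous function on $[-1,1]$. Its *snake polynomial* is the unique $\omega_\mu\in\pi_n$ such that $|\omega_\mu|\le\mu$ on $[-1,1]$ and $\omega_\mu(t_\nu)=(-1)^\nu\mu(t_\nu)$ at some points $1\ge t_0>\dots>t_n\ge-1$. Put
$$M_{k,n}(\mu)=\sup\{\|p^{(k)}\|:\ p\in\pi_n,\ |p|\le\mu\text{ on }[-1,1]\}.$$
A folklore conjecture, recorded as open in [6, Section 4], says that $M_{k,n}(\mu)=\|\omega_\mu^{(k)}\|$. Nikolov and Shadrin proved it, in the Duffin–Schaeffer form, for all *even* majorants when $k\ge\lfloor n/2\rfloor+1$; see [7] and [8, Theorem 2.1]. We remove the symmetry assumption and find the exact range of $k$.

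**Theorem 1.4.** *For $1\le k\le n$ the following are equivalent.*

(i) *$n\le2k+1$, that is, $k\ge\lfloor n/2\rfloor$.*

(ii) *Whenever $1\ge t_0>\dots>t_n\ge-1$ and $f,Q\in\pi_n$ satisfy $|f(t_\nu)|\le(-1)^\nu Q(t_\nu)$ for all $\nu$, we have $\|f^{(k)}\|\le\|Q^{(k)}\|$.*

(iii) *$M_{k,n}(\mu)=\|\omega_\mu^{(k)}\|$ for every positive continuous majorant $\mu$.*

*When they hold, the norm of $Q^{(k)}$ in* (ii) *is attained at $1$ or at $-1$.*

Section 2 establishes the pointwise formula, Theorem 2.5. Both bounds in Theorem 1.3 are deduced from it in Section 3. Theorem 1.4 is proved in Section 4, and Section 5 contains some comments.

## 2. A pointwise formula for the largest derivative

From now on, $C$ and the constants implied by $O(\cdot)$ are absolute. For an oscillating $Q$ put
$$D_k(Q;x)=\max\{|f^{(k)}(x)|:\ f\ll Q\}.$$

**Theorem 2.5.** *Let $Q$ be oscillating of degree $n$, let $0\le k\le n-1$, and let $\|Q^{(k)}\|=1$. For $x\in[-1,1]$ set*
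$$a=|Q^{(k+1)}(x)|,\qquad d=1-|x|,\qquad r=\frac{36(k+1)}{a}\in(0,\infty].$$
*Then*
$$D_k(Q;x)=\frac{2a}{\pi}\int_r^d\operatorname{Im}\frac{Q^{(k)}(x+iy)}{Q^{(k+1)}(x+iy)}\,\frac{dy}{y}+O(1),\tag{2.1}$$
*where the integral is read as $0$ if $r\ge d$.*

We need four lemmas. Given nodes $1\ge t_0>\dots>t_n\ge-1$, let $w_\nu(z)=\prod_{l\ne\nu}(z-t_l)$. If $f,Q\in\pi_n$ and $|f(t_\nu)|\le(-1)^\nu Q(t_\nu)$, Lagrange's formula gives
$$Q=\sum_{\nu=0}^n\alpha_\nu w_\nu,\qquad f=\sum_{\nu=0}^n\varepsilon_\nu\alpha_\nu w_\nu,\qquad\alpha_\nu\ge0,\quad|\varepsilon_\nu|\le1.\tag{2.2}$$

Part (a) of the first lemma belongs to the interpolation method of [11]. We include its short proof.

**Lemma 2.1.** *Let $Q$ be oscillating of degree $n$ and let $f\ll Q$. Then:*

(a) *$f^{(j)}\ll Q^{(j)}$ for $0\le j\le n-1$, and $|f^{(n)}|\le|Q^{(n)}|$;*

(b) *$|f(z)|\le 2|z-1|\,|Q(z)|/|\operatorname{Im}z|$ for non-real $z$.*

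*Proof.* We may assume that $Q(1)>0$, and we use (2.2) at the zeros of $(x^2-1)Q'(x)$.

(a) Comparing leading coefficients gives $|f^{(n)}|\le|Q^{(n)}|$. Let $n\ge2$. We have $w_\nu(x)=c\,Q'(x)(x^2-1)/(x-t_\nu)$ with $c>0$. At a zero $s$ of $Q''$, therefore,
$$w_\nu'(s)=c\,Q'(s)\Big(1+\frac{1-t_\nu^2}{(s-t_\nu)^2}\Big),$$
and the sign is independent of $\nu$. Also $w_\nu'(1)\ge0$ and $(-1)^{n-1}w_\nu'(-1)\ge0$. Thus (2.2) gives $f'\ll Q'$, and we iterate.

(b) Let $\gamma$ and $\beta$ be the angles at $z$ and at $1$ in the triangle with vertices $-1,1,z$. The numbers $1/(z-t_\nu)$ lie in a sector of opening $\gamma$. Hence
$$|Q(z)|\ge\cos\tfrac\gamma2\sum\alpha_\nu|w_\nu(z)|\ge\cos\tfrac\gamma2\,|f(z)|.$$
Finally, $\cos\frac\gamma2\ge\sin\frac\beta2\ge\frac12\sin\beta=|\operatorname{Im}z|/(2|z-1|)$. □

For a non-constant real polynomial $p$ with only real zeros $x_l$, and for $z=x+iy$ with $y>0$, define
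$$N_p(z)=-y\operatorname{Im}\frac{p'(z)}{p(z)}=\sum_l\frac{y^2}{(x-x_l)^2+y^2}.$$
This is a smoothed count of the zeros within distance $y$ of $x$. It is non-decreasing in $y$.

Given $f\ll Q$ and $0\le j\le n-1$, we write
$$H_j=\frac{Q^{(j)}}{Q^{(j+1)}},\qquad G_j=\frac{f^{(j)}}{Q^{(j+1)}},\qquad N_j=N_{Q^{(j)}}.$$
Let $s_\nu$ be the zeros of $Q^{(j+1)}$. By Lemma 2.1(a),
$$H_j(z)=\frac z{n-j}+c-\sum_\nu\frac{b_\nu}{z-s_\nu},\qquad G_j(z)=Az+B-\sum_\nu\frac{\varepsilon_\nu b_\nu}{z-s_\nu}.\tag{2.3}$$
The coefficients are real and depend on $j$. They satisfy
$$b_\nu=-\frac{Q^{(j)}(s_\nu)}{Q^{(j+2)}(s_\nu)}>0,\qquad|\varepsilon_\nu|\le1,\qquad|A|\le\frac1{n-j}.$$
Consequently
$$|G_j'(z)|\le\frac1{n-j}+\sum_\nu\frac{b_\nu}{|z-s_\nu|^2}=\frac{\operatorname{Im}H_j(z)}{y}\le\frac{|H_j(z)|}{y}\le\frac1{N_j(z)}.\tag{2.4}$$

**Lemma 2.2.** *Let $p$ have only real simple zeros, and let $q$ be a real polynomial of degree $\deg p-1$ whose zeros interlace with those of $p$. Then, for $y=\operatorname{Im}z>0$,*
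$$\Big|\frac{q'(z)}{q(z)}-\frac{p'(z)}{p(z)}\Big|\le\frac1y .$$
*In particular, $|N_{j+1}-N_j|\le1$.*

*Proof.* The function $\phi=q/p$ equals $\sum c_l/(z-x_l)$ with all $c_l$ of one sign. Hence $|\phi'|\le|\operatorname{Im}\phi|/y\le|\phi|/y$. □

The next lemma is a local Bernstein inequality, in which the zero count replaces the degree. The coefficient $1$ of $N$ in (2.5) is what yields the sharp constant in Theorem 1.3. Tao [14] has developed local Bernstein inequalities under growth hypotheses on a rectangle, and used them for lower bounds on Lebesgue constants. Here the growth bound is derived from the reality of the zeros. The last step is a truncated form of the M. Riesz interpolation formula.

**Lemma 2.3.** *Let $R$ be a non-constant real polynomial with only real zeros, and let $|R|\le1$ on $[x-d,x+d]$. Let $0<y\le d$ and $N=N_R(x+iy)$. Then $|R(z)|\le e^{3N}$ for $|z-x|\le y/2$, and*
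$$y|R'(x)|\le N\Big(1+\frac{2y}d\Big)+12\sqrt N+12.\tag{2.5}$$

*Proof.* Let $m=\deg R$ and $\delta=d/2$, and take a real $\xi$ with $|\xi-x|\le\delta$. The polynomial
$$U(\zeta)=\zeta^mR\big(\xi+\tfrac\delta2(\zeta+\zeta^{-1})\big)$$
is bounded by $1$ on the unit circle. Its zeros in the open unit disc are real and non-zero; write them as $\pm e^{-c_l}$ with $c_l>0$.

For $\eta>0$ put $u(\eta)=\log|R(\xi+i\delta\sinh\eta)|$. The Poisson–Jensen formula at $\zeta=-ie^{-\eta}$ reads
$$u(\eta)=m\eta-\frac1{2\pi}\int_{-\pi}^{\pi}\frac{v(\theta)\sinh\eta}{\cosh\eta-\cos\theta}\,d\theta-\frac12\sum_l\log\frac{\cosh(\eta+c_l)}{\cosh(\eta-c_l)},$$
where $v(\theta)=-\log|U(-ie^{i\theta})|\ge0$. Each logarithm in the sum is concave for $\eta\ge0$ and vanishes at $0$. Moreover,
$$\frac{\sinh\eta}{\eta(\cosh\eta-\cos\theta)}=\sum_{j\in\mathbb Z}\frac2{\eta^2+(\theta+2\pi j)^2}$$
decreases in $\eta$. So $u(\eta)/\eta$ is non-decreasing.

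Define $\eta_0$ by $\delta\sinh\eta_0=y$. For $0<\eta\le\eta_0$ we obtain
$$\frac{u(\eta)}\eta\le\frac{u(\eta_0)}{\eta_0}\le u'(\eta_0)\le\frac{\delta+y}{y}N_R(\xi+iy).$$
Since $\eta\le\sinh\eta$, it follows that
$$\log|R(\xi+iY)|\le|Y|\Big(1+\frac{2y}d\Big)\frac{N_R(\xi+iy)}y,\qquad|Y|\le y .$$
For real $s$ we have
$$\Big|\frac{\partial}{\partial\xi}\log\big((\xi-s)^2+y^2\big)\Big|\le\frac1y,\tag{2.6}$$
and so $N_R(\xi+iy)\le e^{|\xi-x|/y}N$.

Let $0<\varepsilon\le\frac12$ and $\rho=\varepsilon y$. On the square $S=\{|\operatorname{Re}z-x|\le\rho,\ |\operatorname{Im}z|\le\rho\}$ we have shown that
$$|R(z)|\le e^{\sigma|\operatorname{Im}z|},\qquad\sigma=e^{\varepsilon}\Big(1+\frac{2y}d\Big)\frac Ny .$$
The choice $\varepsilon=\frac12$ gives the first assertion.

Choose $\tau\in(\sigma,\sigma+\pi/\rho]$ so that $\tau\rho$ is a multiple of $\pi$. Then $|\cos\tau(z-x)|\ge0.49\,e^{\tau|\operatorname{Im}z|}$ on $\partial S$, and hence
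$$\Big|\frac1{2\pi i}\int_{\partial S}\frac{R(z)\,dz}{(z-x)^2\cos\tau(z-x)}\Big|\le\frac{2.05}\rho .$$
The residue at $x$ is $R'(x)$. The moduli of the other residues add up to at most $\tau\pi^{-2}\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\tau$. Therefore $|R'(x)|\le\sigma+6/\rho$. Taking $\varepsilon=1/(2+\sqrt N)$ and using $e^\varepsilon\le1+2\varepsilon$, we get (2.5). □

The last lemma says that $k$ differentiations make $G_k$ vary more slowly. It accounts for the denominator $k+1$ in Theorem 1.3.

**Lemma 2.4.** *Let $f\ll Q$ and $1\le k\le n-1$. If $z,z'$ lie in the upper half-plane and $N_k(z),N_k(z')\ge2$, then*
$$|G_k(z)-G_k(z')|\le10\Big(\frac{|z-z'|}k+|H_k(z)|+|H_k(z')|\Big).$$

*Proof.* The hypothesis implies $n-k\ge2$. Take $s_\nu,b_\nu,\varepsilon_\nu,A,B,c$ from (2.3) with $j=0$, and put
$$S_\nu(z)=\frac{Q'(z)}{z-s_\nu},\qquad u_\nu=\frac{S_\nu^{(k-1)}}{S_\nu^{(k)}},\qquad h_\nu=\frac{S_\nu^{(k)}}{Q^{(k+1)}}.$$
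Differentiating $Q'=(z-s_\nu)S_\nu$ $k$ times gives
$$h_\nu(z)=\frac1{z-s_\nu+ku_\nu(z)}.\tag{2.7}$$
Next multiply (2.3) by $Q'$, differentiate $k$ times and divide by $Q^{(k+1)}$. This gives
$$G_k=Az+B+kAH_k-\sum\varepsilon_\nu b_\nu h_\nu,\qquad H_k=\frac zn+c+\frac knH_k-\sum b_\nu h_\nu.\tag{2.8}$$

By V. Markov's lemma, interlacing of real simple zeros is preserved under differentiation [10, Lemma 2.7.1]. So the zeros of $S_\nu^{(k-1)}$ interlace with those of $Q^{(k)}$. At a point where $N_k\ge2$, Lemma 2.2 yields
$$\Big|\frac1{u_\nu}-\frac1{H_k}\Big|\le\frac1y\le\frac12\Big|\operatorname{Im}\frac1{H_k}\Big|.$$
Hence $|u_\nu|\le2|H_k|$ and $\operatorname{Im}u_\nu\ge\frac29\operatorname{Im}H_k$ there. By (2.7),
$$-\operatorname{Im}h_\nu\ge\frac{2k}9|h_\nu|^2\operatorname{Im}H_k .$$
The second identity in (2.8) gives $-\sum b_\nu\operatorname{Im}h_\nu\le\operatorname{Im}H_k$. Therefore
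$$\sum b_\nu|h_\nu|^2\le\frac9{2k}\quad\text{at both $z$ and $z'$.}$$
By (2.7) again,
$$|h_\nu(z)-h_\nu(z')|\le|h_\nu(z)h_\nu(z')|\,\big(|z-z'|+2k|H_k(z)|+2k|H_k(z')|\big).$$
Insert this in the first identity of (2.8). The Cauchy–Schwarz inequality and the bound $|A|\le1/n\le1/k$ finish the proof. □

*Proof of Theorem 2.5.* By symmetry, let $x\ge0$. Write $R=Q^{(k)}$ and $N(y)=N_k(x+iy)$, and let $f\ll Q$. If $a=0$ or $d=0$, then $|f^{(k)}(x)|\le1$ by Lemma 2.1(a), and (2.1) holds. So assume $a,d>0$.

*Case 1: $N(d)\le2$.* By (2.5), $ad<36$, so $r>d$. On the circle $z=x+\frac d2e^{i\theta}$, Lemmas 2.1 and 2.3 give $|f^{(k)}(z)|\le6e^6/|\sin\theta|$. As $\log|f^{(k)}|$ is subharmonic, $|f^{(k)}(x)|\le12e^6$. This proves (2.1).

*Case 2: $N(d)>2$.* Since $N(0+)\le1$, there is $y_1\in(0,d)$ with $N(y_1)=2$. By (2.5) and (2.4),
$$ay<18N(y),\qquad|H_k(x+iy)|\le\frac{18}a\qquad(y_1\le y\le d).\tag{2.9}$$
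In particular $y_1<r$.

We first move from $x$ to $x+iy_1$. Use (2.3) with $j=k$ and put $\delta_\nu=x-s_\nu$. The Cauchy–Schwarz inequality and (2.4) give
$$
\begin{aligned}
|G_k(x)-\operatorname{Re}G_k(x+iy_1)|^2&\le\Big(\sum\frac{b_\nu y_1^2}{|\delta_\nu|(\delta_\nu^2+y_1^2)}\Big)^2\\
&\le\sum\frac{b_\nu}{\delta_\nu^2}\cdot\sum\frac{b_\nu y_1^2}{\delta_\nu^2+y_1^2}\le\frac{y_1^2}2H_k'(x).
\end{aligned}
$$
By Lemma 2.3, $|R|\le e^6$ on the disc $|z-x|\le y_1/2$. Cauchy's estimates then show that
$$a^2H_k'(x)=R'(x)^2-R(x)R''(x)\le C/y_1^2 .$$
Thus $G_k(x)=\operatorname{Re}G_k(x+iy_1)+O(1/a)$.

Next we move to the height $y_2=\min\{r,d\}$. We have $G_k(x+iy_1)-G_k(x+iy_2)=O(1/a)$. For $k\ge1$ this follows from Lemma 2.4 and (2.9). For $k=0$ it follows by integrating (2.4). Hence
$$|f^{(k)}(x)|=a|G_k(x)|=a|\operatorname{Re}G_k(x+iy_2)|+O(1).\tag{2.10}$$
Lemma 2.1 also gives
$$|G_j(x+id)|\le2\sqrt2\,|H_j(x+id)|,\qquad0\le j\le k.\tag{2.11}$$
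If $r\ge d$, then (2.9)–(2.11) show that $|f^{(k)}(x)|=O(1)$, as required.

It remains to treat $r<d$. For $r\le y\le d$ we have $N(y)\ge ay/18\ge2(k+1)$. By Lemma 2.2 and (2.4),
$$N_j(x+iy)\ge\frac{ay}{36},\qquad|H_j(x+iy)|\le\frac{36}a\qquad(0\le j\le k).\tag{2.12}$$
Differentiating $f^{(j)}=G_jQ^{(j+1)}$ gives $G_{j+1}=G_j+G_j'H_{j+1}$. Summing over $j<k$ and using (2.4) and (2.12), we find
$$|G_k(x+iy)-G_0(x+iy)|\le\frac{36^2k}{a^2y}\le\frac{36r}{ay}\qquad(r\le y\le d).\tag{2.13}$$
Taking $f=Q$ gives the same bound for $H_k-H_0$.

From now on use (2.3) with $j=0$, again with $\delta_\nu=x-s_\nu$. By (2.10)–(2.13),
$$
\begin{aligned}
|f^{(k)}(x)|&=a\,|\operatorname{Re}G_0(x+ir)-\operatorname{Re}G_0(x+id)|+O(1)\\
&=a\,\Big|\sum\varepsilon_\nu b_\nu\Big(\frac{\delta_\nu}{\delta_\nu^2+r^2}-\frac{\delta_\nu}{\delta_\nu^2+d^2}\Big)\Big|+O(1).
\end{aligned}
$$
The numbers $\varepsilon_\nu=f(s_\nu)/Q(s_\nu)$ can be prescribed freely in $[-1,1]$. Therefore
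$$D_k(Q;x)=a\sum b_\nu\Big(\frac{|\delta_\nu|}{\delta_\nu^2+r^2}-\frac{|\delta_\nu|}{\delta_\nu^2+d^2}\Big)+O(1).\tag{2.14}$$

To pass to an integral, we use
$$\Big|\frac{|\delta|}{\delta^2+y^2}-\frac2\pi\int_y^\infty\frac{d\eta}{\delta^2+\eta^2}\Big|\le\frac y{\delta^2+y^2}.$$
With $|\delta|=y\tan\theta$, this becomes $|\sin^2\theta-2\theta/\pi|\le\sin\theta\cos\theta$. For $\theta\le\pi/4$ both terms on the left lie in $[0,\sin\theta\cos\theta]$. The remaining range follows from the symmetry $\theta\mapsto\frac\pi2-\theta$.

Apply this inequality at $y=r$ and $y=d$. By (2.4) and (2.12), the sum in (2.14) equals
$$\frac2\pi\int_r^d\Big(\frac{\operatorname{Im}H_0(x+iy)}y-\frac1n\Big)dy+O(1/a).$$
The term $1/n$ contributes at most $d/n\le\operatorname{Im}H_0(x+id)\le36/a$. By (2.13), replacing $H_0$ with $H_k$ changes the integral by at most $36/a$. This proves (2.1). □

## 3. DS-inequalities with a logarithmic factor

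Theorem 2.5 shows that, roughly speaking, the second term in Shadrin's bound may be replaced by its logarithm.

**Corollary 3.1.** *Let $Q$ be oscillating of degree $n$, let $0\le k\le n-1$, and let $\|Q^{(k)}\|=1$. If $f\ll Q$, then*
$$|f^{(k)}(x)|\le\frac2\pi\log^+\frac{(1-|x|)\,|Q^{(k+1)}(x)|}{k+1}+C,\qquad x\in[-1,1].$$

*Proof.* Only the case $r<d$ needs attention. For $r\le y\le d$, inequalities (2.4), (2.5) and (2.9) give
$$a\operatorname{Im}H_k(x+iy)\le\frac{ay}{N(y)}\le1+\frac{2y}d+\frac{24}{\sqrt{N(y)}}\le1+\frac{2y}d+\frac C{\sqrt{ay}}.$$
Integrate against $dy/y$. Since $ar\ge36$, formula (2.1) gives $D_k(Q;x)\le\frac2\pi\log(d/r)+C$. □

*Proof of Theorem 1.3.* By Lemma 2.1(a), $\Lambda_{n,n}=1$. For $k<n$, Bernstein's inequality gives
$$(1-|x|)|Q^{(k+1)}(x)|\le(n-k)\|Q^{(k)}\|,$$
so the upper bound follows from Corollary 3.1.

For the lower bound, put $L=n-k-1$ and $M=\sqrt{L(L+1)}$. Since $\Lambda_{n,k}\ge1$, we may assume $L>72(k+1)$. Then $M\ge(n+1)/2$. Consider
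$$Q(x)=c\,\frac{d^{L-k-1}}{dx^{L-k-1}}(x^2-1)^L,\qquad R=Q^{(k)},\tag{3.15}$$
with $c>0$ chosen so that $\|R\|=1$. The polynomial $Q$ has degree $n$ and all its zeros in $[-1,1]$. The polynomial $R$ is even or odd and has simple zeros, including $\pm1$. Its derivative is a multiple of the Legendre polynomial $P_L$. Integrating Legendre's equation gives
$$(1-x^2)R''+M^2R=0.\tag{3.16}$$

Let $x_0$ be the least non-negative zero of $R$. If $R$ is odd, then $x_0=0$. If $R$ is even, Sturm comparison with $\cos Mx$ gives $x_0\le\pi/(2M)$. In both cases $x_0\le2/M<\frac12$.

By (3.16), the function $E=R^2+(1-x^2)R'^2/M^2$ is non-increasing on $[0,1)$, while $E/(1-x^2)$ is non-decreasing there. Hence
$$1=\|R\|^2\le E(0)\le R'(x_0)^2/M^2,$$
that is, $a:=|R'(x_0)|\ge M$.

Let $H=R/R'$. It has an expansion of the form (2.3), and $H(iy)=ih(y)$ with $h(y)>0$ for $y>0$. By (3.16),
$$h'=1-\frac{M^2h^2}{1+y^2}\ge1-M^2h^2 .$$
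Comparison with the solutions of $g'=1-M^2g^2$ gives $h(y)\ge M^{-1}\tanh My$. By (2.6) and the identity in (2.4), $\operatorname{Im}H(x_0+iy)\ge e^{-x_0/y}h(y)$. Thus, for $My\ge3$,
$$a\operatorname{Im}H(x_0+iy)\ge e^{-2/(My)}\tanh My\ge1-\frac3{My}.$$
The integrand in (2.1) is positive. So the main term of (2.1) at $x_0$ is at least
$$\frac2\pi\int_{36(k+1)/M}^{1/2}\Big(1-\frac3{My}\Big)\frac{dy}y\ge\frac2\pi\log\frac{n+1}{k+1}-C .$$

The polynomial (3.15) is a limit of oscillating polynomials of degree $n$, normalised in the same way. Their main terms at $x_0$ converge to the one just estimated. Applying Theorem 2.5 to them completes the proof. □

## 4. DS-inequalities with arbitrary majorants

We prove Theorem 1.4 by expanding in the basis $(x-1)^p(x+1)^{n-p}$. This reduces its positive part to an inequality for the hypergeometric polynomials
$$g_\ell(s)={}_2F_1(-m,m;\ell;s),\qquad1\le\ell\le m .$$
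Indeed, let $B_p(x)=(x-1)^p(x+1)^{2m-1-p}$. Comparing coefficients of the powers of $s=(1-x)/2$ shows that
$$B_p^{(m-1)}(x)=B_p^{(m-1)}(1)\,g_{m-p}(s),\qquad0\le p\le m-1.\tag{4.17}$$
In particular, $g_\ell$ has all its $m$ zeros in $(0,1]$, and $g_\ell(0)=1$, $g_\ell(1)=0$.

**Lemma 4.5.** *For $1\le\ell,j\le m$ and $0\le s\le1$,*
$$|g_\ell(s)|+|g_j(1-s)|\le1 .$$

*Proof.* For $m=1$ we have $g_1=1-s$, so let $m\ge2$. We use two classical facts.

- The local maxima of $|P_L|$ in $(-1,1)$ do not exceed $\frac12$; see [12] and [13, Theorem 7.3.1]. Hence $P_L\ge-\frac12$ on $[-1,1]$ for even $L$.
- If $\beta\ge\alpha\ge0$, then $\|P_L^{(\alpha,\beta)}\|=\binom{L+\beta}{L}$; see [13, Theorem 7.32.1].

With $x=1-2s$, comparison of coefficients gives
$$P_m(x)+P_{m-1}(x)=2g_1(s),\qquad P_m(x)-P_{m-1}(x)=\frac{2s}mg_1'(s),\tag{4.18}$$
and, for $\ell\ge2$,
$$g_\ell(s)=(\ell-1)\int_0^1(1-v)^{\ell-2}g_1(sv)\,dv .$$
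At a critical point of $g_1$ we have $g_1=P_m=P_{m-1}$, and one of these two degrees is even. So $g_1\ge-\frac12$ on $[0,1]$. By averaging, the same holds for every $g_\ell$.

The hypergeometric equation $s(1-s)g_\ell''+(\ell-s)g_\ell'+m^2g_\ell=0$ shows that the Sonin function
$$E_\ell=g_\ell^2+\frac{s(1-s)}{m^2}g_\ell'^2$$
has derivative $(1-2\ell)g_\ell'^2/m^2\le0$.

Up to the first zero of $g_\ell$, factorisation gives $0\le g_\ell(s)\le(1-s)^m$. If this zero is less than $1$, it is simple. Then $g_\ell$ decreases further to its first critical point, where its value lies in $[-\frac12,0)$. From that point on, $E_\ell\le\frac14$. Therefore
$$|g_\ell(s)|\le\max\{\tfrac12,(1-s)^m\},\qquad0\le s\le1.\tag{4.19}$$

By symmetry, assume $s\le\frac12$. If $(1-s)^m\le\frac12$, the lemma follows from (4.19). Otherwise
$$1-(1-s)^m\ge ms(1-s)^{m-1}\ge\frac{ms}2,$$
and by (4.19) it suffices to bound $|g_j(1-s)|$ by one of the last two quantities.

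*Case 1: $j\ge2$.* Euler's transformation gives
$$g_j(1-s)=s^j\binom{m-1}{m-j}^{-1}P_{m-j}^{(j-1,j)}(2s-1).$$
Hence $|g_j(1-s)|\le ms^j/j\le ms/2$.

*Case 2: $j=1$.* By (4.18), $|g_1(1-s)|=s|g_1'(s)|/m$. The polynomial $g_1'$ has its $m-1$ zeros in $(0,1)$, and $g_1'(0)=-m^2$. Let $s_*$ be its least zero.

For $s\le s_*$, factorisation gives $|g_1'(s)|\le m^2(1-s)^{m-1}$, which is enough. For $s>s_*$, note that
$$\frac1{s_*}\le-\frac{g_1''(0)}{g_1'(0)}=\frac{m^2-1}2 .$$
Thus $s(1-s)\ge m^{-2}$. Since $E_1(s)\le\frac14$, we get $|g_1'(s)|\le m^2/2$, which is again enough. □

*Proof of Theorem 1.4.* (i)⇒(ii). For $k=n$ this is immediate from (2.2). Otherwise put $m=n-k$, so that $1\le m\le k+1$. Define
$$\lambda(x)=\max_{1\le\ell\le m}\Big|g_\ell\Big(\frac{1-x}2\Big)\Big|.$$
By Lemma 4.5, $\lambda(x)+\lambda(-x)\le1$ on $[-1,1]$. Consider the inequality
$$|V(x)|\le\lambda(x)V(1)+\lambda(-x)(-1)^mV(-1),\qquad x\in[-1,1].\tag{4.20}$$
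By (4.17), it holds for $V=B_p^{(m-1)}$ when $p\le m-1$. It also holds for $m\le p\le2m-1$, because $B_p(x)=-B_{2m-1-p}(-x)$. Its right-hand side is linear in $V$, so it is preserved by non-negative linear combinations.

For $t\in[-1,1]$ we have
$$x-t=\tfrac{1-t}2(x+1)+\tfrac{1+t}2(x-1).$$
So a polynomial of degree $2m-1$ with positive leading coefficient and all zeros in $[-1,1]$ is a non-negative combination of the $B_p$. This applies to $w_\nu^{(k-m+1)}$, and hence (4.20) holds for $V=w_\nu^{(k)}$. By (2.2),
$$|f^{(k)}(x)|\le\sum\alpha_\nu|w_\nu^{(k)}(x)|\le\lambda(x)|Q^{(k)}(1)|+\lambda(-x)|Q^{(k)}(-1)|.$$
The right-hand side is at most $\max\{|Q^{(k)}(1)|,|Q^{(k)}(-1)|\}$. This proves (ii). Taking $f=Q$ proves the last assertion of the theorem.

(ii)⇒(iii). Apply (ii) to $\omega_\mu$ and its alternation points.

(iii)⇒(i). Suppose that $n\ge2k+2$. We construct a majorant for which (iii) fails. Put $p=k+1$ and $q=n-p>k$, and let
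$$B(x)=(x-1)^p(x+1)^q,\qquad\widetilde B(x)=(x-1)^{p-1}(x+1)^{q+1}.$$
Differentiating $(x+1)B'=p\widetilde B+qB$ $k$ times gives
$$p\widetilde B^{(k)}=(x+1)B^{(k+1)}-(q-k)B^{(k)}.$$
Since $B^{(k)}(\pm1)=0$, every point at which $|B^{(k)}|$ attains its norm is a zero of $B^{(k+1)}$. At each such point $\widetilde B^{(k)}B^{(k)}<0$. Hence, for some small $\varepsilon>0$,
$$\|(B+\varepsilon\widetilde B)^{(k)}\|<\|B^{(k)}\|.\tag{4.21}$$

Choose distinct nodes $t_0>\dots>t_n$ in $[-1,1]$, with $p$ of them close to $1$ and $q+1$ of them close to $-1$. Then $w_n$ is close to $B$ and $w_0$ is close to $\widetilde B$. Set
$$Q=w_n+\varepsilon w_0+\eta\sum_{\nu=1}^{n-1}w_\nu,\qquad\eta>0 .$$
If the nodes are close enough to $\pm1$ and $\eta$ is small enough, (4.21) gives $\|Q^{(k)}\|<\|w_n^{(k)}\|$. Also $(-1)^\nu Q(t_\nu)>0$ and $|w_n(t_\nu)|\le|Q(t_\nu)|$ for all $\nu$.

The function
$$\mu(x)=\max\Big\{|Q(x)|,\ |w_n(x)|,\ \min_\nu|Q(t_\nu)|\Big\}$$
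is positive and continuous, and it equals $|Q|$ at the nodes. So $\omega_\mu=Q$, whereas $M_{k,n}(\mu)\ge\|w_n^{(k)}\|>\|Q^{(k)}\|$. □

## 5. Concluding remarks

The choice of the critical points as nodes is essential in Theorem 1.3. Let $k$ be even and $n$ odd and large. Then the polynomial (3.15) is odd and $x_0=0$. Let $Q$ be an odd oscillating polynomial close to it, and let $f(x)=Q(x)/x$. We have $|f|=|Q|$ at $\pm1$ and at the $n-1$ non-zero zeros of $Q$, while $f^{(k)}(0)=Q^{(k+1)}(0)/(k+1)$. By the bound $a\ge M$ from Section 3,
$$\|f^{(k)}\|\ge\frac{n-k-1}{k+1}\,\|Q^{(k)}\|.$$
So no logarithmic bound holds for the general nodes of Theorem 1.4(ii).

If $\ell_\nu$ are the fundamental polynomials for the zeros $t_\nu$ of $(x^2-1)Q'(x)$, then $D_k(Q;x)=\sum|Q(t_\nu)\ell_\nu^{(k)}(x)|$. Thus Theorem 2.5 evaluates a weighted Lebesgue function. It gives the largest error in interpolatory numerical differentiation caused by data errors of size at most $|Q(t_\nu)|$.

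Theorem 1.4 shows that $\Lambda_{n,k}=1$ for $1\le k\le n\le2k+1$. Theorem 1.3 shows that $\Lambda_{n,k}>1$ once $n/(k+1)$ exceeds an absolute constant. We have not determined the exact set of pairs $(n,k)$ with $\Lambda_{n,k}=1$, since the nodes in the counterexample of Section 4 need not be critical points of $Q$.
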